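# Noise Memory Adds to the Dimension: Minimax Rates for Factor Augmented Regression with Independent Covariates and Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study factor augmented sparse regression with i.i.d. covariates and serially dependent noise, the setting of Zou [2023]. The factors are pervasive and fixed in number, and the factors and idiosyncratic components are sub-Gaussian. The noise has $q>2$ moments and is uncorrelated with the current factors and idiosyncratic components. It may depend on the innovations that generate the past, present and future covariates. To each non-increasing bound on its functional dependence measure we attach a memory length $M\le n$. When $s\log(\mathrm ed/s)/n+s/d\to0$, the minimax $\ell_2$ error for an $s$-sparse coefficient at unit noise level has order
$$\sqrt{\{s\log(\mathrm ed/s)+M\}/n},$$
plus a factor estimation term whose order we also determine. The memory is therefore added to the dimension, whereas existing general bounds multiply the two. The factor-adjusted LASSO attains this rate. Two examples show the role of the assumptions.

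# Chapter 1. Introduction

## 1.1 Background

The Factor Augmented Regression Model of Fan et al. [2023] explains a response by a few latent factors and a sparse combination of idiosyncratic components. Zou [2023] keeps the covariates i.i.d. and allows the noise to have geometrically decaying functional dependence in the sense of Wu [2005]. The formal assumptions there ask only that the noise be uncorrelated with the current factors and idiosyncratic components. Theorem 2.3 of that work states the LASSO rate
$$\sqrt{\frac{s(\log d)^{1+2\nu}}{n}}+|\varphi^*|_2\left(\frac{\sqrt s}{d}+\sqrt{\frac{s\log d}{n^3}}+\sqrt{\frac{s\log d}{nd}}\right).\tag{1.1}$$
Here $\nu$ describes the growth of the noise moments and $\varphi^*$ is the direct effect of the factors. The constant in the first term is proportional to a dependence-adjusted norm.

This product of dependence and dimension is typical. It occurs in Wu and Wu [2016], Han and Tsay [2020] and Chernozhukov et al. [2021], who also cover dependent covariates. For mixing data, Ziemann et al. [2024] remove the mixing time from the leading term. That term is still the complexity of the model multiplied by the largest directional long-run variance of the score.

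A separation of the two effects is known under more structure. Yang [2001] shows that, for errors independent of a random design, the nonparametric minimax rate is the worse of a complexity term and a dependence term. Csörgő and Mielniczuk [1999] and Kulik and Raimondo [2009] find related dichotomies when an exogenous long-memory sequence is modulated by the current covariate. We ask whether the separation survives when the noise interacts with the whole covariate process.

## 1.2 Contribution

Let the noise have $L^q$ norm at most $\sigma$, and let $|\varphi^*|_2\le R$. Under Assumptions 2.1–2.3, with a sufficiently large regularity constant, and for $s\log(\mathrm ed/s)/n+s/d\to0$, we prove that the minimax rate in probability is
$$r_n=\sigma\sqrt{\frac{s\log(\mathrm ed/s)+M}{n}}+R\left(\sqrt{\frac{s\log(\mathrm ed/s)}{nd}}+\frac{\sqrt s}{d}\right).\tag{1.2}$$
The memory length $M$ is defined in (2.7). The dependence bound may change with $n$ and need not be summable.

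The main point is the additive term $M$. In our least favorable model the normalized score has variance at least of order $\sigma^2M$ in one direction, so bounds of product form give at best $\sigma\sqrt{Ms\log(\mathrm ed/s)/n}$. If $R=0$, $\sigma=1$ and $M\asymp s\log(\mathrm ed/s)\asymp n^{2/3}$, this diverges, while the true rate is $n^{-1/6}$.

For a fixed geometric decay, $M$ is bounded, and (1.2) shows exactly how far (1.1) can be improved. The factor $(\log d)^\nu$ and the $n^{-3/2}$ term disappear, $\log d$ becomes $\log(\mathrm ed/s)$, and nothing else can be removed. The upper bound for the factor terms is essentially due to Fan et al. [2023]. Fan and Gu [2022] give a related lower bound for prediction.

Our main tool is a multiplier inequality, Theorem 2.1. For linear classes, it extends the expectation form of the bound of Mendelson [2016] from i.i.d. pairs to dependent multipliers. Its leading constant is one for standard Gaussian vectors. Consequently, if the idiosyncratic components are standard Gaussian and the memory and factor terms are negligible, the LASSO comes arbitrarily close to the minimax constant of Su and Candès [2016].

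## 1.3 Structure

Chapter 2 defines the model and proves the upper bounds. Chapter 3 proves the lower bound. Chapter 4 gives two examples, the first of which shows that the formal assumptions of Zou [2023] alone do not permit consistent estimation. Chapter 5 concludes.

## 1.4 Notation

For a matrix, $|\cdot|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $\mathsf s_K$ the $K$-th singular value. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|_{\psi_2}$ the sub-Gaussian norm. We write $G$ for a standard Gaussian vector, $\mathbf i_1$ for the first coordinate vector, and $[n]=\{1,\dots,n\}$. Put
$$h=s\log(\mathrm ed/s),\qquad \eta=\sqrt{h/n}+\sqrt{s/d}.$$

Let $|z|_{(k)}=\max_{|S|\le k}|z_S|_2$, and for a matrix let $|A|_{(k)}=\sup_{|y|_2\le1}|Ay|_{(k)}$. Separating the $k$ largest entries of $z$ gives
$$|z^\top v|\le|z|_{(k)}\big(|v|_2+|v|_1/\sqrt k\big).\tag{1.3}$$
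We write $N(v)=|v|_2+|v|_1/\sqrt s$. In $\mathbb R^d$, Gaussian concentration applied to the $\binom dk$ subsets gives
$$\mathbb E|G|_{(k)}\le\sqrt k+\sqrt{2k\log(\mathrm ed/k)},\qquad k\le d.\tag{1.4}$$

The quantities $K,q,c_0$ below are fixed, and constants $c,C$ may depend on them. All other parameters may vary with $n$. For random quantities, $a\lesssim b$ means $a=O_{\mathbb P}(b)$ uniformly over the models considered.

# Chapter 2. Factor Augmented Regression with Dependent Noise

We observe $(x_t,Y_t)$, $t\in[n]$, where
$$x_t=Bf_t+u_t\in\mathbb R^d,\qquad Y_t=f_t^\top\gamma^*+u_t^\top\beta^*+e_t,$$
and $f_t\in\mathbb R^K$ with $K$ known. With $\varphi^*=\gamma^*-B^\top\beta^*$, the matrix form is
$$X=FB^\top+U,\qquad Y=F\varphi^*+X\beta^*+e.\tag{2.1}$$
Throughout, $\beta^*$ has at most $s\ge1$ nonzero entries and $|\varphi^*|_2\le R$. Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. random elements.

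## 2.1 Factor Estimation

**Assumption 2.1** (Covariates). *The pair $(f_t,u_t)$ is a fixed function of $\varepsilon_t$. It is centered, with $\mathrm{Cov}(f_t)=I_K$, $\mathbb Ef_tu_t^\top=0$ and $\|f_t\|_{\psi_2},\|u_t\|_{\psi_2}\le c_0$. With $\Sigma=\mathrm{Cov}(u_t)$, we have $\lambda_{\min}(\Sigma)\ge1/c_0$, $\|\Sigma\|_\infty\le c_0$ and $\mathrm{Var}(|u_t|_2^2)\le c_0d$.*

**Assumption 2.2** (Loadings). *We have $\lambda_{\min}(B^\top B)\ge d/c_0$ and $\max_{j,k}|B_{jk}|\le c_0$.*

Let $\hat P$ and $\hat Q$ be the projections onto the leading $K$ left and right singular vectors of $X$. The principal component estimator of $U$ is $\hat U=(I-\hat P)X=X(I-\hat Q)$. Let $P$ be the projection onto the column space of $F$.

**Lemma 2.1.** *Under Assumptions 2.1–2.2, if $\eta\to0$, then*

(i) $|\hat U^\top-U^\top|_{(s)}\lesssim\sqrt n\,\eta$ *and* $|\hat Q|_{(s)}\lesssim\sqrt{s/d}$;

(ii) $n^{-1/2}|\hat Uv|_2\ge|\Sigma^{1/2}v|_2-O_{\mathbb P}(\eta)N(v)$, *uniformly in $v$*;

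(iii) $|\hat U^\top F|_{(s)}\lesssim n\eta/\sqrt d$.

*Proof of Lemma 2.1.* Put $V=B(B^\top B)^{-1/2}$. The rows of $V$ and of $\Sigma V$ have length at most $C/\sqrt d$. The $s$-sparse unit vectors have a $1/4$-net of size $\mathrm e^{Ch}$, and eventually $h\le n$. Bernstein's inequality and the usual net argument therefore give
$$\begin{gathered}|F^\top F-nI|_2\lesssim\sqrt n,\qquad |U|_2\lesssim\sqrt n+\sqrt d,\qquad |UV|_2+|U^\top|_{(s)}\lesssim\sqrt n,\\ |U^\top F|_{(s)}+|U^\top UV-n\Sigma V|_{(s)}\lesssim\sqrt{nh}.\end{gathered}\tag{2.2}$$
In particular, $\mathsf s_K(X)\gtrsim\sqrt{nd}$ and $|U^\top UV|_{(s)}\lesssim n\eta$.

(i) Let $\omega=1+\sqrt{n/d}$, so that $\sqrt s\,\omega\le\sqrt n\,\eta$. The Eckart–Young theorem gives $|\hat U|_2\le|U|_2$. Since $(I-\hat P)FB^\top=\hat U-(I-\hat P)U$, we obtain
$$|(I-\hat P)F|_2\lesssim\omega,\qquad|\hat P-P|_2\lesssim\omega/\sqrt n.\tag{2.3}$$
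Now
$$\hat U^\top-U^\top=BF^\top(I-\hat P)-U^\top P-U^\top(\hat P-P).$$
In $|\cdot|_{(s)}$, the three terms are $\lesssim\sqrt s\,\omega$, $\sqrt h$ and $\omega$, respectively. Also $|\hat Q|_{(s)}\le|X^\top|_{(s)}/\mathsf s_K(X)$ and $|X^\top|_{(s)}\lesssim\sqrt{ns}$.

(ii) The matrix deviation inequality [Vershynin, 2018, Theorem 9.1.1] states that
$$\mathbb E\sup_{y\in T}\big||\Xi y|_2-\sqrt n|y|_2\big|\le C\,\mathbb E\sup_{y\in T}|G^\top y|$$
if $\Xi$ has $n$ independent isotropic rows of bounded sub-Gaussian norm. Take $\Xi=U\Sigma^{-1/2}$ and $T=\Sigma^{1/2}\{v:N(v)\le1\}$. By (1.3)–(1.4), the right side is at most $C\sqrt h$. By (i) and (1.3), replacing $U$ by $\hat U$ costs $O_{\mathbb P}(\sqrt n\,\eta)N(v)$.

(iii) We first show that
$$|UU^\top-\mathrm{tr}(\Sigma)I|_2\lesssim n+\sqrt{nd}.\tag{2.4}$$
The diagonal entries have expected sum of squares at most $c_0nd$. For a unit vector $y$, the off-diagonal quadratic form is the average of $4\zeta_I^\top\zeta_{I^c}$ over all $I\subset[n]$, where $\zeta_I=\sum_{t\in I}y_tu_t$. The two vectors are independent and sub-Gaussian. By Jensen's inequality, the moment generating function of the form is at most $\mathbb E\exp(CxG^\top G')=(1-C^2x^2)^{-d/2}$ for small $|x|$, where $G'$ is an independent copy of $G$. A union bound over a net of $9^n$ points proves (2.4).

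Let $W=XV=F(B^\top B)^{1/2}+UV$. Then
$$XX^\top=WW^\top+U(I-VV^\top)U^\top=WW^\top+\mathrm{tr}(\Sigma)I+E,$$
with $|E|_2\lesssim n+\sqrt{nd}$. Let $\hat L$ contain the leading $K$ left singular vectors of $X$. From $(I-\hat P)XX^\top\hat L=0$ we get
$$(I-\hat P)W\,W^\top\hat L=-(I-\hat P)E\hat L.$$
By (2.2)–(2.3), $\mathsf s_K(W^\top\hat L)\gtrsim\sqrt{nd}$, so $|(I-\hat P)W|_2\lesssim\omega$. Finally,
$$\hat U^\top F(B^\top B)^{1/2}=\hat U^\top(I-\hat P)W-U^\top UV-(\hat U-U)^\top UV,$$
and each term on the right is $\lesssim n\eta$ in $|\cdot|_{(s)}$. □

## 2.2 Estimation of the Sparse Coefficient

We use the estimator of Fan et al. [2023] and Zou [2023]:
$$\hat\beta_\lambda\in\arg\min_\beta\left\{\frac1{2n}|(I-\hat P)Y-\hat U\beta|_2^2+\lambda|\beta|_1\right\}.\tag{2.5}$$

### 2.2.1 Dependence Measure

Suppose that $e_t=g\big((\varepsilon_{t-k})_{k\in\mathbb Z}\big)$. Let $e_t^{\{k\}}$ be obtained by replacing $\varepsilon_{t-k}$ with an independent copy, and put $\delta_{k,q}=\|e_t-e_t^{\{k\}}\|_q$. Let $\theta_1\ge\theta_2\ge\dots\ge0$ be given.

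**Assumption 2.3** (Noise). *The noise has the form above, with $\mathbb Ee_t=0$, $\mathbb Ee_tf_t=0$ and $\mathbb Ee_tu_t=0$. For a fixed $q>2$,*
$$\|e_t\|_q\le\sigma,\qquad\delta_{k,q}\le\sigma\theta_{|k|}\quad(k\ne0).\tag{2.6}$$

Noise with its own innovations, independent of the covariates, is covered by appending those innovations to $\varepsilon_t$.

**Definition 2.1.** *For $1\le m<n$, let*
$$\Theta_n(m)=\sum_{m<k\le n}\theta_k+\Big(n\sum_{k>n}\theta_k^2\Big)^{1/2}.$$
*The memory length is*
$$M=\min\big(\{1\le m<n:\Theta_n(m)\le\sqrt m\}\cup\{n\}\big).\tag{2.7}$$

*Remark 2.1.* For $\theta_k=D\rho^k$ with $0<\rho<1$, summation gives
$$\Theta_n(m)\le2D\rho^{m/2}/(1-\rho).\tag{2.8}$$
The geometric moment contraction condition of Zou [2023], imposed with respect to $(\varepsilon_t)$, gives (2.6) with $\theta_k=\rho^k$. Thus $M$ is bounded when $\rho$ is fixed. Table 2.1 lists other cases.

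| Type of dependence | $\theta_k$ | Order of $M$ |
|---|---|---|
| Finite range $m$ | $2\cdot\mathbb I\{k\le m\}$ | $\min(n,m)$ |
| AR(1) type, $0\le\phi<1$ | $2\sqrt{1-\phi}\,\phi^k$ | $\min\{n,(1-\phi)^{-1}\}$ |
| Short memory | $k^{-a}$, $a>1$ | $1$ |
| Boundary case | $k^{-1}$ | $\log^2n$ |
| Long memory | $k^{-a}$, $1/2<a<1$ | $n^{2-2a}$ |

Table 2.1: Memory lengths. The exponent $a$ is fixed.

### 2.2.2 A Multiplier Inequality

We use two external results.

* **Gaussian domination** [van Handel, 2025, Corollary 1.2]. A centered random vector $\xi$ with $\|\xi\|_{\psi_2}\le c_0$ can be coupled with $G$ so that
$$\xi=\kappa\,\mathbb E(G\mid\xi),\tag{2.9}$$
where $\kappa$ is a universal multiple of $c_0$. For standard Gaussian $\xi$, (2.9) holds trivially with $\kappa=1$.
* **Transport inequality** [Talagrand, 1996]. A random vector $H$ can be coupled with $G$ so that $\mathbb E|H-G|_2^2$ is at most twice the Kullback–Leibler divergence of the law of $H$ from that of $G$.

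In this subsection, $\xi_t$ is a fixed vector-valued function of $\varepsilon_t$ satisfying (2.9). Let $|\cdot|_*$ be any norm with $|z|_*\le|z|_2$, and put $w=\mathbb E|G|_*$. For a random $a\in\mathbb R^n$, define
$$Z(a)=\kappa^{-1}\sum_{t=1}^n(a_t\xi_t-\mathbb Ea_t\xi_t),\qquad\mathcal D(a)=\mathbb E\big(|Z(a)|_*-w|a|_2\big)_+.$$

The next lemma rests on the observation that $m$ rounded multipliers carry only $O(m)$ information about the covariates, whatever their dimension. The use of entropy to control adaptive choices goes back at least to Russo and Zou [2016].

**Lemma 2.2.** *Let $\mathcal I$ be a family of disjoint subsets of $[n]$, each of size at most $m$. Suppose that $a_t=0$ outside their union, that $\|a_t\|_q\le L$, and that the blocks $\{(a_t,\xi_t):t\in I\}$, $I\in\mathcal I$, are independent. Then for $0<\tau\le1$,*
$$\mathcal D(a)\le L\sqrt n\,\big(\tau w+C_{q,\tau}\sqrt m\big).\tag{2.10}$$

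*Proof of Lemma 2.2.* By scaling, take $L=\kappa=1$. Let $\mathcal A$ be the $\sigma$-field generated by $a$ and $\xi_1,\dots,\xi_n$. Using new randomness for each $t$, draw $G_t$ from the law of $G$ given $\xi=\xi_t$. Independently, round $a_t$ to a neighboring point $\tilde a_t\in\tau\mathbb Z$ so that $\mathbb E(\tilde a_t\mid\mathcal A)=a_t$.

The $G_t$ are i.i.d. standard Gaussian because the $\xi_t$ are independent. The blocks remain independent, and $\mathbb E(\tilde a_tG_t\mid\mathcal A)=a_t\xi_t$. With $\tilde Z=\sum_t(\tilde a_tG_t-\mathbb E\tilde a_tG_t)$, Jensen's inequality gives
$$\mathcal D(a)\le\mathbb E\big(|\tilde Z|_*-w|\tilde a|_2\big)_++\tau w\sqrt n.\tag{2.11}$$

Fix a block $I$ and write $\pi(y)=\mathbb P(\tilde a_I=y)$. For deterministic $y\neq0$, the vector $\sum_{t\in I}y_tG_t/|y|_2$ is standard Gaussian. Its law given $\tilde a_I=y$ therefore has density at most $1/\pi(y)$ with respect to the standard Gaussian law. The corresponding divergence is at most $\log(1/\pi(y))$.

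Apply the transport inequality on each event $\{\tilde a_I=y\}$ of positive probability. We obtain a standard Gaussian vector $G_I'$, independent of $\tilde a_I$, such that
$$r_I=\sum_{t\in I}\tilde a_tG_t-|\tilde a_I|_2G'_I\quad\text{satisfies}\quad\mathbb E|r_I|_2^2\le2\,\mathbb E\Big[|\tilde a_I|_2^2\log\frac1{\pi(\tilde a_I)}\Big].$$

To bound this expectation, let $\pi_0(y)=\prod_{t\in I}\frac13(1+|y_t|/\tau)^{-2}$. Its total mass on the lattice is at most one, so Markov's inequality gives
$$\mathbb P\{\pi_0(\tilde a_I)/\pi(\tilde a_I)>\mathrm e^x\}\le\mathrm e^{-x}.$$
Moreover, $\log(1/\pi_0(\tilde a_I))$ is a sum of $|I|$ variables whose $L^{q/(q-2)}$ norms are at most $C_{q,\tau}$. Hence
$$\big\|\log(1/\pi(\tilde a_I))\big\|_{q/(q-2)}\le C_{q,\tau}|I|.$$
Since $\big\||\tilde a_I|_2^2\big\|_{q/2}\le4|I|$, Hölder's inequality yields $\mathbb E|r_I|_2^2\le C_{q,\tau}m|I|$.

Carry out this construction independently in each block. Then
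$$\tilde Z=\sum_I|\tilde a_I|_2G'_I+\sum_I(r_I-\mathbb Er_I).$$
Given $\tilde a$, the first sum has the law of $|\tilde a|_2G$, and $\mathbb E(|G|_*-w)_+\le1$ by the Gaussian Poincaré inequality. By independence, the second sum has expected squared Euclidean length at most $C_{q,\tau}mn$. The expectation in (2.11) is thus at most $2\sqrt n+C_{q,\tau}\sqrt{mn}$. □

**Lemma 2.3.** *The bound (2.10) also holds if $\|a_t\|_q\le L$ and each $a_t$ is a function of $\varepsilon_{t-m},\dots,\varepsilon_{t+m}$, where $m\geq1$.*

*Proof of Lemma 2.3.* Cut $[n]$ into consecutive intervals of length $2m$, the last possibly shorter. Color them cyclically with $H=1+\lceil2/\tau\rceil$ colors. Let $a^j$ be $a$ with its entries of color $j$ set to zero. The remaining indices form runs of length at most $2mH$ that depend on disjoint sets of innovations. So Lemma 2.2 applies to $a^j$.

Since $a=(H-1)^{-1}\sum_ja^j$ and $|a^j|_2\le|a|_2$,
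$$\mathcal D(a)\le2\max_j\mathcal D(a^j)+\frac{Lw\sqrt n}{H-1}.$$
Now use Lemma 2.2 with $\tau/4$ in place of $\tau$. □

**Theorem 2.1.** *Suppose that (2.6) and (2.9) hold. For every $0<\tau\le1$,*
$$\mathbb E\big(|Z(e)|_*-w|e|_2\big)_+\le\sigma\sqrt n\,\big(\tau w+C_{q,\tau}\sqrt M\big).\tag{2.12}$$
*In particular, $\mathbb E|Z(e)|_*\le C_q\sigma\sqrt n\,(w+\sqrt M)$. If $M=o(n)$, then also $|e|_2/\sqrt n\le\|e_0\|_2+o_{\mathbb P}(\sigma)$.*

*Proof of Theorem 2.1.* Take $\sigma=1$. We use dyadic finite-range approximations, as in Wu and Wu [2016]. Put $e_{t,m}=\mathbb E(e_t\mid\varepsilon_{t-m},\dots,\varepsilon_{t+m})$ and $e_{t,\infty}=e_t$. Adding innovations to the conditioning one at a time produces martingale differences. The difference associated with $\varepsilon_{t-k}$ is a conditional expectation of $e_t-e_t^{\{k\}}$. Burkholder's inequality therefore gives
$$\|e_{t,m'}-e_{t,m}\|_q\le C_q\Big(\sum_{m<k\le m'}\theta_k^2\Big)^{1/2},\qquad m<m'\le\infty.\tag{2.13}$$

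Let $A$ be a positive integer, to be chosen in terms of $q$ and $\tau$, and put $m_j=2^{j+1}AM$. If $m_0\ge n$, then (2.12) follows from Lemma 2.2 with the single block $[n]$.

Otherwise $M<n$, so $\Theta_n(M)\le\sqrt M$. Let $J$ be the first index with $m_J\ge n$. Write $e=a+\sum_{j=0}^Ja^{(j)}$, where
$$a_t=e_{t,m_0},\qquad a_t^{(j)}=e_{t,m_{j+1}}-e_{t,m_j}\ \ (j<J),\qquad a^{(J)}_t=e_t-e_{t,m_J}.$$
Put $L_j=\|a_t^{(j)}\|_q$. By (2.13) and the monotonicity of $\theta$,
$$\sqrt{m_j}\,L_j\le C_q\sum_{m_j/2<k\le m_j}\theta_k\ \ (j<J),\qquad\sqrt n\,L_J\le C_q\Big(n\sum_{k>n}\theta_k^2\Big)^{1/2}.$$
The ranges of summation for $j<J$ are disjoint subsets of $(M,n]$. Consequently,
$$\sum_jL_j\sqrt{m_j\wedge n}\le C_q\sqrt M,\qquad\sum_jL_j\le C_q/\sqrt A.\tag{2.14}$$

Apply Lemma 2.3 to $a^{(j)}$ for $j<J$, and Lemma 2.2 with one block to $a^{(J)}$, both with $\tau=1$. This gives
$$\mathbb E|Z(a^{(j)})|_*+w\,\mathbb E|a^{(j)}|_2\le L_j\sqrt n\,\big(3w+C_q\sqrt{m_j\wedge n}\big).$$
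By the triangle inequality and (2.14),
$$\mathcal D(e)\le\mathcal D(a)+C_q\sqrt n\,\big(w/\sqrt A+\sqrt M\big).$$
Choose $A$ so that $C_q/\sqrt A\le\tau/2$, and apply Lemma 2.3 to $a$ with $\tau/2$. This proves (2.12).

For the last assertion, fix $A$ and $T>0$. Eventually $m_0<n$, and then $\mathbb E|e-a|_2\le C_q\sqrt{n/A}$. The variables $a_t^2\wedge T$ are $2m_0$-dependent. Their average has mean at most $\|e_0\|_2^2$ and variance at most $(4m_0+1)T^2/n\to0$. Also $\mathbb E(a_t^2-T)_+\le T^{1-q/2}$. Let first $n$, and then $T$ and $A$, tend to infinity. □

### 2.2.3 Estimation Error

Split the score as $n^{-1}\hat U^\top(F\varphi^*+e)=z+z'$, where $z=n^{-1}U^\top e$.

**Lemma 2.4.** *Under Assumptions 2.1–2.3, if $\eta\to0$, then*
$$|z'|_{(s)}\lesssim\sigma\sqrt{s/n}+\sigma\eta\sqrt{M/n}+R\eta/\sqrt d.$$

*Proof of Lemma 2.4.* Since $X^\top(I-P)=U^\top(I-P)$, we have
$$\hat U^\top e-U^\top e=\big(\hat U^\top-U^\top+\hat QU^\top\big)Pe-\hat QU^\top e.$$
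By Lemma 2.1(i) and (2.2), the matrix in parentheses is $\lesssim\sqrt n\,\eta$ in $|\cdot|_{(s)}$. Theorem 2.1 with the Euclidean norm, applied to $f_t$ and to $u_t$, gives
$$|Pe|_2\lesssim\sigma\sqrt M,\qquad|U^\top e|_2\lesssim\sigma\sqrt n\,(\sqrt d+\sqrt M).$$
Combine these bounds with $|\hat Q|_{(s)}\lesssim\sqrt{s/d}$ and Lemma 2.1(iii). □

Define
$$\lambda_0=\sigma\sqrt{\frac{\log(\mathrm ed/s)+M/d}{n}}+\frac{R\eta}{\sqrt{sd}}.$$
If $M\le d$, and in particular if $d\ge n$, the order of $\lambda_0$ does not depend on $M$.

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold and let $\eta\to0$. For each $\alpha\in(0,1)$ there are constants $A_\alpha,C_\alpha$ such that, for all large $n$, with probability at least $1-\alpha$,*
$$|\hat\beta_\lambda-\beta^*|_2\le C_\alpha\big(\lambda\sqrt s+\sigma\sqrt{M/n}\big)\qquad\text{for all }\lambda\ge A_\alpha\lambda_0.$$
*For $\lambda=A_\alpha\lambda_0$, the right side is at most a constant multiple of $r_n$.*

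*Proof of Theorem 2.2.* Let $v=\hat\beta_\lambda-\beta^*$, and let $S$ be a set of size $s$ containing the support of $\beta^*$. The optimality condition for (2.5) gives
$$n^{-1}|\hat Uv|_2^2\le(z+z')^\top v+\lambda\big(|v_S|_1-|v_{S^c}|_1\big).\tag{2.15}$$

Take $k=s\lceil1+M/h\rceil$. Then $\mathbb E|G|_{(k)}\le\sqrt{k/s}\,\mathbb E|G|_{(s)}\le C\sqrt{h+M}$. Theorem 2.1 yields
$$|z|_{(k)}\lesssim\sigma\sqrt{(h+M)/n},\qquad|z|_{(k)}/\sqrt k\lesssim\lambda_0.$$
Since $M\le n$, we have
$$\sigma\eta\sqrt{M/n}\le2\lambda_0\sqrt s,\tag{2.16}$$
so Lemma 2.4 gives $|z'|_{(s)}\lesssim\lambda_0\sqrt s$. By (1.3) and Lemma 2.1(ii), there is a constant $C_1$, depending on $\alpha$, such that with probability at least $1-\alpha$,
$$\begin{aligned}(z+z')^\top v&\le C_1\big(\lambda_0\sqrt s+\sigma\sqrt{M/n}\big)|v|_2+C_1\lambda_0|v|_1,\\ n^{-1/2}|\hat Uv|_2&\ge c_0^{-1/2}|v|_2-C_1\eta N(v).\end{aligned}$$

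If $A_\alpha\ge2C_1$, then (2.15) implies
$$n^{-1}|\hat Uv|_2^2+\tfrac\lambda2|v|_1\le\big(3\lambda\sqrt s+C_1\sigma\sqrt{M/n}\big)|v|_2.\tag{2.17}$$
Together with (2.16), this gives $\eta N(v)\le(7\eta+4C_1/A_\alpha)|v|_2$. For large $A_\alpha$ and $n$, it follows that $n^{-1}|\hat Uv|_2^2\ge|v|_2^2/(4c_0)$. Substituting into (2.17) proves the bound. The last claim follows from $\lambda_0\sqrt s\le r_n$. □

**Theorem 2.3.** *In addition to the conditions of Theorem 2.2, suppose that $u_t\sim\mathcal N(0,I_d)$ and that $\|e_t\|_2\le\sigma_2$, where $\sigma=O(\sigma_2)$. Suppose also that $M=o(h)$ and $R\eta/\sqrt d=o(\sigma_2\sqrt{h/n})$. Put $\lambda_1=\sigma_2\sqrt{2\log(d/s)/n}$. For fixed $\epsilon>0$ and $\lambda=(1+\epsilon)\lambda_1$,*
$$|\hat\beta_\lambda-\beta^*|_2\le(1+\epsilon+o_{\mathbb P}(1))\,\sigma_2\sqrt{2s\log(d/s)/n}.$$

*Proof of Theorem 2.3.* Fix $b\in(0,1)$, and let $k=\lceil bs\rceil$ and $\lambda'=(1+\epsilon/2)\lambda_1$. Apply Theorem 2.1 with $\kappa=1$ and arbitrarily small $\tau$. By (1.4), $d/s\to\infty$ and $M=o(h)$, we have $|z|_{(k)}\le\lambda'\sqrt k$ with probability tending to one.

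On this event, fewer than $k$ entries of $z$ exceed $\lambda'$ in absolute value. If $k=1$ there are none, and otherwise $k\le2bs$. In both cases,
$$z_{S^c}^\top v_{S^c}\le\lambda'|v_{S^c}|_1+\lambda'\sqrt{2bs}\,|v|_2.$$
Theorem 2.1 applied to $(u_t)_S$, together with Lemma 2.4, gives $|z_S|_2+|z'|_{(s)}=o_{\mathbb P}(\lambda_1\sqrt s)$. Thus (2.15) becomes
$$n^{-1}|\hat Uv|_2^2+\big(\epsilon/2-o_{\mathbb P}(1)\big)\lambda_1|v_{S^c}|_1\le\big(1+\sqrt{2b}+o_{\mathbb P}(1)\big)\lambda\sqrt s\,|v|_2.$$
Hence $N(v)=O_{\mathbb P}(1)|v|_2$, and Lemma 2.1(ii) gives $n^{-1}|\hat Uv|_2^2\ge(1-o_{\mathbb P}(1))|v|_2^2$. The result follows because $b$ is arbitrary. □

# Chapter 3. Minimax Lower Bound

The constructions start from the following *base design*. Let $f_t\sim\mathcal N(0,I_K)$ and $u_t\sim\mathcal N(0,I_d)$ be independent. Let the first $p=\lceil d/2\rceil$ rows of $B$ vanish. Let its columns be the indicators of disjoint sets of $d_1=\lfloor d/(2K)\rfloor$ of the other rows. Thus $x_{tj}=u_{tj}$ for $j\le p$.

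We first convert the memory length into a moving average. Partition the positive integers into $I_0=[1,n]$ and $I_l=(2^{l-1}n,2^ln]$, $l\ge1$.

**Lemma 3.1.** *If $M\ge2$, there is a finitely supported sequence with $0\le b_k\le\theta_k$ and $\sum_kb_k^2\le1$ such that*
$$\mu^2:=\sum_l\frac{\Gamma_l^2}{2|I_l|}\ge\frac{M}{64n},\qquad\text{where }\Gamma_l=\sum_{k\in I_l}b_k.$$

*Proof of Lemma 3.1.* Let $m=M-1\ge M/2$, so that $\Theta_n(m)>\sqrt m$. Put $\bar\theta_k=\min(\theta_k,m^{-1/2})$.

Suppose first that $\sum_{k\le n}\bar\theta_k\ge\sqrt m/4$. Take $b_k$ proportional to $\bar\theta_k$ on $I_0$ and zero elsewhere, with $\Gamma_0=\sqrt m/4$. Then $\sum_kb_k^2\le1/4$ and $\mu^2=m/(32n)$.

In the other case, monotonicity forces $\theta_m<m^{-1/2}$. Both $\sum_{m<k\le n}\theta_k$ and $n\theta_n$ are then below $\sqrt m/4$. Hence $n\sum_{k>n}\theta_k^2>9m/16$, and the lags in $(n,2n]$ contribute less than $m/16$ to this quantity. Therefore
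$$\frac m{2n}<\sum_{k>2n}\theta_k^2\le2\sum_{l\ge1}|I_l|\,\theta_{2^ln}^2.$$
For some $0<t\le1$, we can thus set $b_k=t\theta_{2^ln}$ on finitely many $I_l$ with $l\geq1$, and zero elsewhere, so that $\sum_kb_k^2=m/(4n)$. Since $b_k$ is constant on each interval, $\mu^2=m/(8n)$. □

Let $\mathcal P$ be the class of models (2.1) satisfying Assumptions 2.1–2.3, with the given $s,R,\sigma$ and $(\theta_k)$.

**Theorem 3.1.** *There is $C_K$, depending only on $K$, such that if $c_0\ge C_K$ and $d\ge C_Ks$, then*
$$\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb P\big(|\tilde\beta-\beta^*|_2\ge c\,r_n\big)\ge\frac14.$$
*The infimum is over all estimators, and $c>0$ depends only on $q$ and $K$. The bound already holds for Gaussian covariates and causal martingale difference noise with $\mathbb E(e_t\mid F,U)=0$.*

*Proof of Theorem 3.1.* We prove three lower bounds whose maximum has order $r_n$.

*Step 1: the term $\sigma\sqrt{M/n}$.* If $M=1$, Step 2 covers this term. Otherwise take the sequence from Lemma 3.1. Append independent standard normal variables $\zeta_t^{(l)}$ to the innovation $\varepsilon_t=(f_t,u_t)$ of the base design, and set
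$$a_t=\sum_l\sum_{k\in I_l}b_k\zeta_{t-k}^{(l)},\qquad e_t=\frac\sigma{2q}\,u_{t1}a_t.$$
This is a random coefficient model of the kind studied by Rosenberg [1973]. A standard normal variable has $L^q$ norm at most $\sqrt q$. Hence $\|e_t\|_q\le\sigma$, while $\delta_{k,q}\le\sigma b_k$ for $k>0$ and $\delta_{k,q}=0$ for $k<0$. The noise has mean zero given $(F,U)$, and also given the past innovations.

Take $\varphi^*=0$, and compare $\beta^*=0$ with $\beta^*=\frac{\sigma\mu}{2q}\mathbf i_1$. The responses are, respectively,
$$Y_t=\frac\sigma{2q}x_{t1}a_t\qquad\text{and}\qquad Y_t=\frac\sigma{2q}x_{t1}(a_t+\mu).$$
For each $l$, at most $n+|I_l|\le2|I_l|$ of the variables $\zeta_j^{(l)}$ enter $a_1,\dots,a_n$. Shift each of them by $y_l=\Gamma_l/(2|I_l|\mu)$. Every $a_t$ then increases by $\sum_l\Gamma_ly_l=\mu$, and the squared length of the shift is at most $\sum_l2|I_l|y_l^2=1$.

The two laws of the data therefore have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$. Under one of them, any estimator has error at least $\sigma\mu/(4q)\ge c\sigma\sqrt{M/n}$ with probability at least $1/4$.

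*Step 2: the term $(\sigma+R/\sqrt d)\sqrt{h/n}$.* Use the base design with independent i.i.d. $\mathcal N(0,\sigma^2/q)$ noise. Let $\varphi^*=R\mathbf i_1$, and let $\beta^*$ be supported on $[p]$. Given $x_t$, the response is Gaussian with mean $x_t^\top\beta^*+R\,\mathbb E(f_{t1}\mid x_t)$ and variance
$$\varsigma^2=\sigma^2/q+R^2/(1+d_1).$$
The divergence between the models with coefficients $\beta$ and $\beta'$ is $n|\beta-\beta'|_2^2/(2\varsigma^2)$.

For $p\ge4s$, there are at least $\exp\{cs\log(p/s)\}$ vectors in $\{0,1\}^p$ with $s$ ones and pairwise Hamming distances at least $s/2$ [Massart, 2007, Lemma 4.10]. Multiply them by a small multiple of $\varsigma\sqrt{\log(p/s)/n}$. For $C_K$ large, Fano's inequality gives error at least $c\varsigma\sqrt{h/n}$ with probability at least $1/2$.

*Step 3: the term $R\sqrt s/d$.* Keep the design and noise of Step 2, with $\beta^*=0$ and $\varphi^*=(R/2)\mathbf i_1$. Let $\mathbf b$ be the first column of $B$. Let $y$ be the unit vector whose first $s$ entries equal $s^{-1/2}$, and put $\vartheta=\sqrt s/(2d)$. Replace the first factor and its loading by
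$$f'_{t1}=f_{t1}\cos\vartheta-y^\top u_t\sin\vartheta,\qquad\mathbf b'=\mathbf b\cos\vartheta-y\sin\vartheta.$$
Keep the other factors and loadings, and put $u_t'=x_t-B'f_t'$. Then $\mathrm{Cov}(f_t')=I_K$ and $B'=\mathbb Ex_tf_t'^\top$, so $u'_t$ is uncorrelated with $f'_t$. Its covariance satisfies
$$\Sigma'-I=\sin^2\vartheta\,(\mathbf b\mathbf b^\top-yy^\top)+\sin\vartheta\cos\vartheta\,(\mathbf by^\top+y\mathbf b^\top).$$
The absolute row sums of this symmetric matrix are at most
$$\max\big(\vartheta^2d_1+\vartheta\sqrt s,\ \vartheta^2+\vartheta d_1/\sqrt s\big)\le1/2.$$
The columns of $B'$ remain orthogonal, with squared lengths at least $d_1/4$. So the new Gaussian model belongs to $\mathcal P$, with the same responses
$$Y_t=\frac R{2\cos\vartheta}f'_{t1}+\frac{R\tan\vartheta}2\,y^\top x_t+e_t.$$
The data are identical in the two models, while the sparse coefficients differ by at least $R\sqrt s/(4d)$. Under one of them, any estimator has error at least half this distance with probability at least $1/2$. □

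Theorems 2.2 and 3.1 together establish (1.2).

*Remark 3.1.* Consider linear regression on $p$ independent standard normal covariates with independent $\mathcal N(0,\sigma_2^2)$ noise, where $s/p\to0$ and $s\log p/n\to0$. Su and Candès [2016, Theorem 1.3] show that, in the worst case, every estimator has squared error above $(1-\epsilon)2\sigma_2^2s\log(p/s)/n$ with probability tending to one. This model embeds in the base design with $\varphi^*=0$. In that range, the constant $\sqrt2$ in Theorem 2.3 cannot be reduced.

# Chapter 4. Two Examples

## 4.1 Uncorrelated Noise without a Joint Representation

Assumption 2.4 of Zou [2023] restricts the law of the noise alone, together with its current correlation with $(f_t,u_t)$. Independence is mentioned in the introduction of that work, but it is not among the formal assumptions. Some further joint condition is necessary.

**Proposition 4.1.** *For the base design, there is an i.i.d. standard normal noise sequence, uncorrelated with $(f_t,u_t)$ at all leads and lags, with the following property. For $\varphi^*=0$ and every $n$, each estimator has error at least $1$ with probability at least $1/4$ under one of $\beta^*=\pm\mathbf i_1$.*

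*Proof of Proposition 4.1.* Let $\zeta$ be a single uniform random sign, independent of the design, and put $e_t=\zeta u_{t1}$. This sequence has the stated law and correlations. The response is $Y_t=(\zeta\pm1)x_{t1}$. Under either parameter, $Y=0$ with probability $1/2$, independently of $X$. The estimate computed from $(X,0)$ is at distance at least $1$ from one of $\pm\mathbf i_1$. So the two error probabilities sum to at least $1/2$. □

When $Y=0$, the LASSO returns zero for every $\lambda>0$. Thus (1.1) can fail under those formal assumptions alone.

## 4.2 Serially Uncorrelated Covariates

The additive rate uses the independence of the covariates over time. Absence of serial correlation does not suffice.

**Proposition 4.2.** *Let $2\le m\le n$, $d\ge C_Ks$ and $\varphi^*=0$. There is a stationary, causal, serially uncorrelated process $(f_t,u_t,e_t)$ whose covariates have the marginal law of the base design and whose noise satisfies Assumption 2.3 with $M\le C_qm\log m$. For this process, every estimator has worst-case error at least $c\sigma\sqrt{mh/n}$ with probability at least $1/2$.*

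*Proof of Proposition 4.2.* Let $\varepsilon_t$ contain three independent objects: a Gaussian triple $(f,u,e)$ as in Step 2 above, a Bernoulli$(1/m)$ variable, and a uniform sign. Define $(f_t,u_t,e_t)$ as the current sign times the triple at the last time $t'\le t$ at which the Bernoulli variable equals one. The signs remove all serial correlation.

Replacing $\varepsilon_{t-k}$ can change $e_t$ only if the following $k$ Bernoulli variables vanish. Hence $\delta_{k,q}\le2\sigma(1-1/m)^{k/q}$, and (2.8) gives the bound on $M$.

Given the signs and Bernoulli variables, the sample consists of repetitions of independent observations. Their expected number is at most $1+n/m\le2n/m$. The divergences in Step 2, with $R=0$, are therefore bounded by the same expression with $n$ replaced by $2n/m$. Fano's inequality completes the proof. □

# Chapter 5. Conclusion and Discussion

Under Assumptions 2.1–2.3 and $\eta\to0$, serial dependence in the noise costs as much as $M$ additional parameters. When the factor terms are negligible, the rate for independent noise is retained exactly when $M=O(s\log(\mathrm ed/s))$. The cost can be present even for serially uncorrelated, strictly exogenous noise, and the factor-adjusted LASSO pays no more than this cost in order.

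Our results concern $\beta^*$ and monotone bounds on the dependence measure. We have not determined the minimax rate for $\gamma^*$, or for dependence confined to a sparse set of lags. Proposition 4.2 also leaves open how the additive and multiplicative rates are connected when the covariates have a shorter memory than the noise.
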